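# A Short Proof of the Regret Bound for Informational Rewards in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie et al. (2024) bound the Bayesian regret of an agent that maximizes reward plus an information bonus in a POMDP with privileged information. Their proof goes through information-directed sampling. It imports a bound on the information ratio of Thompson sampling and a covering argument. We give a self-contained proof that needs neither. One application of AM–GM shows that the agent's objective is optimistic for all policies at once, and the total bonus is at most the entropy of the transition counts. In the setting of the earlier proof, where the prior is independent across timesteps, the argument takes under a page. Two elementary inequalities extend it to stationary dynamics with an arbitrary prior. In both settings we obtain the stated bound, including its constant, with a bonus weight of the stated order. We use the objective and conventions of the original proof, and show by counterexample that the theorem is false if its displayed bonus is read literally.

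## 1. Introduction

An agent that sees only part of its surroundings has two things to find out. A courier in an unfamiliar city, for example, needs to know which streets are jammed this morning, and also how jams in that city tend to form. If a full traffic record arrives every evening, the second question becomes much easier. Xie et al. (2024) make this precise for an oracle version of their algorithm PROBE. Their Theorem 5.2 states that, over $L$ episodes of length $T$, an agent rewarded for gaining information has Bayesian regret at most

$$\sqrt{8LT^4|\mathcal S|^2|\mathcal A|^2|\mathcal I|\log(LT|\mathcal S|)},$$

where $\mathcal S$, $\mathcal A$ and $\mathcal I$ are the spaces of states, actions and privileged information.

Most of the work in their proof is done by results of Hao & Lattimore (2022). First, an information ratio is bounded by introducing Thompson sampling, splitting its regret in two, and applying Cauchy–Schwarz to Bellman residuals weighted by occupancy measures. Second, the total information is bounded with a mixture density over a KL-covering of the models. Third, the guarantee for the ratio is converted into one for the additive objective that the agent uses.

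We work with the additive objective directly. In each row of the transition table, we compare the model error with *its own posterior mean*. The bonus pays for the mean. What remains is the ratio of the error to its mean, which has expectation one and does not involve the policy. This removes the first and third stages. Counting transitions replaces the second.

Our main contribution is the resulting proof. Its only outside ingredients are textbook facts about entropy, mutual information and coupling, together with Pinsker's inequality. It also covers stationary dynamics with correlated priors. This is the model in which Xie et al. state their theorem, but the lemmas they cite assume independence across timesteps.

## 2. Related Work

Information-directed sampling is due to Russo & Van Roy (2014). The closest work to ours is Hao & Lattimore (2022), who analyze its additive form in MDPs with priors independent across timesteps. We know of no simpler analysis of that objective than theirs. We keep one of their steps, the expression of information gain as a reward in the mean model, and reprove it as Eqn. 4. Splitting regret into a per-episode slack and a cumulative estimation cost follows Foster et al. (2021). More recently, Shi et al. (2026) study a similar objective for POMDPs with finitely many contexts, and Goo & Hong (2026) obtain minimax rates under arbitrary priors for a different algorithm, posterior sampling.

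Several works derive optimism from posterior uncertainty. Sorg et al. (2010) apply Chebyshev's inequality and a union bound to a standard-deviation bonus. Lu & Van Roy (2019) build confidence bounds from the square root of information gain under Dirichlet priors, and O'Donoghue (2021) obtains optimism in expectation from cumulant generating functions. Our optimism lemma is an in-expectation relative of the argument of Sorg et al., applied to the information gain itself. Dividing a function by its mean is also the idea behind sensitivity sampling (Langberg & Schulman, 2010). On the negative side, Kandemir & Çelikok (2026) show that the state-information bonus of active inference can cause linear regret. Our first counterexample is in the same spirit.

Our counting step is the method of types (Csiszár, 1998). The two inequalities used for stationary dynamics are variants of known ones, and we prove both. Lemma A.3 is a form of Hellinger subadditivity (Kabanov et al., 1986; Jayram, 2009; Foster et al., 2024), proved here by telescoping squared values as in total-variance arguments (Azar et al., 2017). Lemma A.4 adapts the comparison of conditional and joint Hellinger distances in Foster & Rakhlin (2023, Lemma A.5). Wagenmaker & Foster (2023, Lemma D.10) use related tools to compare tabular models uniformly over policies.

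## 3. Preliminaries and Problem Setup

A tabular POMDP has finite state, action and observation spaces, dynamics $p$, an observation function, and a known initial distribution. Rewards $r(s,a)$ are deterministic and, as in Hao & Lattimore (2022), lie in $[0,1]$. Episodes have length $T\ge2$. A policy $\pi$ chooses actions from the observations, actions and rewards seen so far. We write $\mathcal J(\pi,\mathcal E)$ for its expected return in environment $\mathcal E$, and $\pi^*$ for an optimal policy in $\mathcal E$.

The environment is drawn from a known prior. We treat two settings.

- **Layered.** Each timestep has its own transition kernel. The kernels are independent under the prior, which is otherwise arbitrary. This is the setting of the lemmas that Xie et al. invoke.
- **Stationary.** One kernel is used at all timesteps, and its prior is arbitrary. This is the model that Xie et al. define.

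During training, the learner also receives privileged information $i_t\in\mathcal I$. The *record* of an episode up to time $t$ is $\widetilde h_t=(i_1,a_1,r_1,\dots,i_t,a_t,r_t)$, and $\widetilde{\mathcal D}_\ell$ collects the records of the episodes before $\ell$. A subscript $\ell$ on $\mathbb E$ or $I$ denotes conditioning on the realized $\widetilde{\mathcal D}_\ell$. An algorithm $\Pi$ that deploys $\pi^\ell$ in episode $\ell$ has Bayesian regret

$$\mathcal{BR}(L,\Pi)=\mathbb E\sum_{\ell=1}^L\big[\mathcal J(\pi^*,\mathcal E)-\mathcal J(\pi^\ell,\mathcal E)\big].$$

## 4. The Information-Gain Exploration Bonus

The information that policy $\pi$ gains about the environment in episode $\ell$ is

$$G_\ell(\pi)=I_\ell(\widetilde h_T;\mathcal E),\qquad \widetilde h_T\text{ generated by running }\pi\text{ in }\mathcal E.$$

Xie et al. write their bonus in two ways. Their Eqn. 4 displays $\sum_t I(\widetilde h_{t-1};i_t)$. Their Appendix D identifies this with $G_\ell(\pi)$ and carries out the regret analysis for $G_\ell(\pi)$.

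If the first expression is read as ordinary mutual information, the two differ. It then measures how well the past predicts $i_t$, and can be large even when the environment is known. Proposition 5.3 shows that the theorem is false under that reading. We therefore prove it for $G_\ell$, the bonus that the original proof analyzes.

## 5. Theoretical Analysis

**Algorithm.** In episode $\ell$, the oracle agent deploys

$$\pi^\ell\in\arg\max_\pi U_\ell(\pi),\qquad U_\ell(\pi)=\mathbb E_\ell\,\mathcal J(\pi,\mathcal E)+\alpha\,G_\ell(\pi), \tag{1}$$

with ties broken by any fixed rule.

**Regret bound.** We make the same assumption on the privileged information as Xie et al.

**Assumption 5.1.** There is a fixed map $g$ with $i_t=g(s_t)$, and the law of $s_{t+1}$ depends on $(s_t,a_t)$ only through $(i_t,a_t)$.

Their proof also takes actions and rewards to carry no further information about the environment: it sets the two corresponding terms of the chain rule to zero. We state this convention explicitly.

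**(C)** For each policy, the conditional law of $(a_t,r_t)$ given $(\widetilde h_{t-1},i_t)$ is the same in all environments.

It holds whenever the reward and observation functions are known and depend on the state through $g(s)$. For observations, this dependence is part of the informed POMDP formalism (Lambrechts et al., 2023) that Xie et al. adopt. When $i=s$, any known reward and observation functions qualify.

**Theorem 5.2.** *Consider a layered or stationary tabular POMDP satisfying Assumption 5.1 and (C). With*

$$\alpha=2\sqrt{\frac{LT^2}{|\mathcal S|\log(LT|\mathcal S|)}}=\widetilde{\mathcal O}\Big(\sqrt{LT^2/|\mathcal S|}\Big),$$

*the algorithm in Eqn. 1 satisfies*

$$\mathcal{BR}(L,\Pi)\le\sqrt{8LT^4|\mathcal S|^2|\mathcal A|^2|\mathcal I|\log(LT|\mathcal S|)}.$$

Appendix A contains the proof.

**Scope.** Theorem 5.2 takes two things from the original proof that the original statement leaves out: the meaning of the bonus, and (C). Neither can be dropped, as we show in Appendix B.

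**Proposition 5.3.**

1. *Suppose $G_\ell(\pi)$ in Eqn. 1 is replaced by the ordinary mutual information $\sum_tI_\ell(\widetilde h_{t-1};i_t)$, with or without conditioning on $\mathcal E$. Then a three-state POMDP satisfying Assumption 5.1 and (C) has $\mathcal{BR}(L,\Pi)=L/6$ for every $\alpha\ge0$.*
2. *Without (C), the bound of Theorem 5.2 fails for every choice $\alpha=\widetilde{\mathcal O}(\sqrt{LT^2/|\mathcal S|})$, even if the reward function is known.*

## 6. Discussion

The usual difficulty in a Bayesian regret analysis is that the optimal policy is correlated with the unknown model. The earlier proof handles this by bringing in the optimal policy of an independent posterior sample. We instead prove one inequality for all policies simultaneously, with an error term that depends on the model alone. The optimal policy can then be substituted directly.

**Limitations and future work.** Like the original theorem, our result concerns exact posterior inference and exact planning, and its rate is not minimax. It does not cover the variational bonus in the practical version of PROBE, which rewards information about the hidden state. It would be useful to find conditions under which that bonus also drives learning of the dynamics.

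## Impact Statement

This work is theoretical. It clarifies which exploration objective an existing guarantee applies to.

## A. Proof of Theorem 5.2

The privileged information takes $m=|g(\mathcal S)|\le\min(|\mathcal S|,|\mathcal I|)$ values. For $t<T$, define the *row* used at time $t$ as $x_t=(t,i_t,a_t)$ in the layered setting and $x_t=(i_t,a_t)$ in the stationary setting. Put $M=(T-1)m|\mathcal A|$. The number of rows is $N=M$ in the layered setting and $N=m|\mathcal A|$ in the stationary setting.

By Assumption 5.1, the environment determines a table $P=(P_x)$ of distributions such that $i_{t+1}\sim P_{x_t}$ given $\widetilde h_t$. By (C), all other entries of the record are drawn from laws that do not depend on the environment. Hence the probability of a record is

$$K_\pi(\widetilde h_T)\prod_{t<T}P_{x_t}(i_{t+1}), \tag{2}$$

where $K_\pi$ does not involve $P$. We may thus identify $\mathcal E$ with $P$. Fixing the laws in (C) arbitrarily on impossible prefixes defines this process for every table $P$, and we write $\mathbb E^{\pi,P}$ for its expectation.

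### A.1. The Main Argument

**Lemma A.1 (Optimism).** *For each episode $\ell$ there is a function $Z$ with $\mathbb E_\ell Z(P)\le cT^2M$ such that, for posterior-almost every table $Q$ and all policies $\pi$,*

$$\mathcal J(\pi,Q)\le U_\ell(\pi)+Z(Q)/\alpha. \tag{3}$$

*Here $c=1/8$ in the layered setting and $c=4$ in the stationary setting.*

*Proof in the layered setting.* Let

$$\bar P=\mathbb E_\ell P,\qquad \kappa_x(Q)=D_{\mathsf{KL}}(Q_x\|\bar P_x),\qquad b_x=\mathbb E_\ell\,\kappa_x(P)\le\log m.$$

The likelihood (2) factors over timesteps, so the layers remain independent under the posterior. The likelihood of $\widetilde h_t$ involves only layers before $t$, so observing $\widetilde h_t$ does not change the law of layer $t$. Given $\widetilde h_t$, the entry $i_{t+1}$ therefore has law $\bar P_{x_t}$ and carries information $b_{x_t}$ about $P$. The other entries carry none. Writing $w_x\in[0,1]$ for the probability that $\pi$ uses row $x$ under $\bar P$, we get, by the chain rule,

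$$\mathbb E_\ell\,\mathcal J(\pi,P)=\mathcal J(\pi,\bar P),\qquad G_\ell(\pi)=\sum_xw_xb_x. \tag{4}$$

Run $\pi$ under $\bar P$ and under $Q$, coupling each step maximally while the records agree. They first disagree at row $x$ with probability at most $w_x\,\mathrm{TV}(Q_x,\bar P_x)$, and their returns differ by at most $T$. Pinsker's inequality, AM–GM and $w_x\le1$ give

$$\mathcal J(\pi,Q)-\mathcal J(\pi,\bar P)\;\le\;\sum_xw_x\,T\sqrt{\frac{\kappa_x(Q)}2}\;\le\;\alpha\sum_xw_xb_x+\frac1\alpha\cdot\underbrace{\frac{T^2}{8}\sum_x\frac{\kappa_x(Q)}{b_x}}_{Z(Q)}.$$

Rows with $b_x=0$ are omitted, since there $\kappa_x(Q)=0$ almost surely. By (4), this is (3). There are at most $M$ ratios in $Z$, and each has posterior mean one. ∎

The stationary case is proved in Section A.2.

**Lemma A.2 (Total bonus).** $\;\sum_{\ell=1}^L\mathbb E\,G_\ell(\pi^\ell)\le Nm\log(LT)$.

*Proof.* By the chain rule, the sum equals $I(P;\widetilde{\mathcal D}_{L+1})$. Let $n(x,j)$ count the transitions from row $x$ to value $j$ in the $L$ episodes. By (2), the likelihood of the data is $\prod_{x,j}P_x(j)^{n(x,j)}$ times a factor free of $P$. The posterior thus depends on the data only through $n$, so $I(P;\widetilde{\mathcal D}_{L+1})=I(P;n)\le H(n)$. Each of the $Nm$ counts takes at most $L(T-1)+1\le LT$ values. ∎

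*Proof of Theorem 5.2.* In (3), take $Q$ to be the true table and $\pi$ its optimal policy. Since $U_\ell(\pi)\le U_\ell(\pi^\ell)$ for every $\pi$, averaging over the posterior gives

$$\mathbb E_\ell\big[\mathcal J(\pi^*,P)-\mathcal J(\pi^\ell,P)\big]\le\alpha\,G_\ell(\pi^\ell)+\frac{cT^2M}{\alpha}.$$

Let $\Lambda=\log(LT|\mathcal S|)$. Summing over episodes and applying Lemma A.2,

$$\mathcal{BR}(L,\Pi)\le\alpha N|\mathcal S|\Lambda+\frac{cLT^2M}{\alpha}=\Big(2N+\frac{cM}2\Big)\,T\sqrt{L|\mathcal S|\Lambda}.$$

The factor in parentheses is $\frac{33}{16}(T-1)m|\mathcal A|$ in the layered setting and $2Tm|\mathcal A|$ in the stationary setting. Both are at most $\sqrt8\,Tm|\mathcal A|$, and $m^2\le|\mathcal S||\mathcal I|$. ∎

### A.2. Optimism for Stationary Dynamics

With stationary dynamics, the start of an episode can be informative about rows used later in it, so (4) may fail. We use the same normalization, with a posterior sample in place of $\bar P$ and the squared Hellinger distance $d^2(p,q)=\|\sqrt p-\sqrt q\|_2^2$ in place of KL. Recall that $d^2\le D_{\mathsf{KL}}$. The first lemma below replaces the coupling, and the second replaces (4).

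**Lemma A.3.** *For all tables $P,Q$ and every policy $\pi$,*

$$\mathcal J(\pi,Q)-\mathcal J(\pi,P)\le2T\sqrt\sigma,\qquad\text{where }\ \sigma=\mathbb E^{\pi,P}\sum_{t<T}d^2(P_{x_t},Q_{x_t}).$$

*Proof.* Let $p,q$ be distributions on a finite set and let $\phi$ take values in $[0,1]$. Put $\mu=\mathbb E_q\phi$, $\delta=\sqrt q-\sqrt p$ and $z=\sqrt p\,(\phi-\mu)$. Since $q-p=2\sqrt p\,\delta+\delta^2$,

$$\begin{aligned}(\mathbb E_q\phi)^2-\mathbb E_p\phi^2&=\sum\big[2\mu(q-p)(\phi-\mu)-z^2\big]\\&=\sum\big[2\mu(\mu+\phi)\delta^2-(z-2\mu\delta)^2\big]\le4d^2(p,q).\end{aligned}\tag{5}$$

Let $F\in[0,1]$ be a function of the record. For a prefix $u$, let $\phi(u)$ be the mean of $F$ when the process continues from $u$ under $Q$. Now generate a record under $P$, one entry at a time. At a step whose law is the same under $P$ and $Q$, the value $\phi^2$ does not decrease in conditional expectation, by Jensen's inequality. At a transition from row $x$, it decreases in conditional expectation by at most $4d^2(P_x,Q_x)$, by (5). Summing over steps,

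$$(\mathbb E^{\pi,Q}F)^2\le\mathbb E^{\pi,P}F^2+4\sigma.$$

Let $Y=1-\frac1T\sum_tr_t\in[0,1]$ and $\eta=\mathbb E^{\pi,P}Y-\mathbb E^{\pi,Q}Y$. The claim is that $\eta\le2\sqrt\sigma$, so assume $\eta>0$. Taking $F=1-\eta Y$ gives

$$1-2\eta\,\mathbb E^{\pi,Q}Y\le1-2\eta\,\mathbb E^{\pi,P}Y+\eta^2+4\sigma,$$

which is $\eta^2\le4\sigma$. ∎

From now on, $P$ and $Q$ are independent samples from the posterior, and $v_x=\mathbb E_\ell\,d^2(P_x,Q_x)$.

**Lemma A.4.** *For every policy $\pi$ and every $t<T$, we have $\mathbb E_\ell\,\mathbb E^{\pi,P}v_{x_t}\le4G_\ell(\pi)$.*

*Proof.* Let $w^P_x$ be the probability that $x_t=x$ under $(\pi,P)$, and let $w_x=\mathbb E_\ell w_x^P$. Given $P$, the pair $(x_t,i_{t+1})$ has law $w^P_xP_x(j)$. Write its law averaged over $P$ as $w_xq_x(j)$, with each $q_x$ a distribution, and put $\rho_x=\sum_j\sqrt{P_x(j)q_x(j)}\in[0,1]$. Data processing and $D_{\mathsf{KL}}\ge d^2$ give

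$$G_\ell(\pi)\ge I_\ell(P;x_t,i_{t+1})\ge\mathbb E_\ell\sum_x\Big(w_x^P+w_x-2\rho_x\sqrt{w_x^Pw_x}\Big)\ge\sum_xw_x\,\mathbb E_\ell(1-\rho_x^2),$$

where the last step drops the square $(\sqrt{w_x^P}-\rho_x\sqrt{w_x})^2$. Next, $1-\rho_x^2\ge1-\rho_x=\frac12d^2(P_x,q_x)$. Finally, $v_x$ is twice the total variance of the random vector $\sqrt{P_x}$, so $v_x\le2\,\mathbb E_\ell\,d^2(P_x,q_x)$. Hence $G_\ell(\pi)\ge\frac14\sum_xw_xv_x$. ∎

*Proof of Lemma A.1 in the stationary setting.* Let

$$R(P,Q)=\sum_{x:\,v_x>0}\frac{d^2(P_x,Q_x)}{v_x}.$$

Then $\mathbb E_\ell R\le m|\mathcal A|$, and almost surely $d^2(P_x,Q_x)\le R\,v_x$ for all $x$. By Lemma A.3 and AM–GM, for all $\pi$,

$$\mathcal J(\pi,Q)-\mathcal J(\pi,P)\le2T\sqrt{R\;\mathbb E^{\pi,P}\sum_{t<T}v_{x_t}}\le\frac{\alpha}{4(T-1)}\,\mathbb E^{\pi,P}\sum_{t<T}v_{x_t}+\frac{4T^2(T-1)R}{\alpha}.$$

Average over $P$ with $Q$ and $\pi$ fixed. By Lemma A.4, the first term on the right averages to at most $\alpha G_\ell(\pi)$. This gives (3) with $Z(Q)=4T^2(T-1)\,\mathbb E_\ell[R\mid Q]$, whose mean is at most $4T^2M$. ∎

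## B. Proof of Proposition 5.3

Both examples have $T=2$, so they are both layered and stationary. They start in a state $s_\circ$, and the next state depends only on the action, so Assumption 5.1 holds for any $g$.

**Part 1.** The states are $s_\circ,s_+,s_-$, and both the observation and the privileged information equal the state. Let $\theta$ be uniform on $\{0,1\}$. Action 1 leads to $s_+$ and action 2 to $s_-$. Action 3 leads to $s_+$ if $\theta=1$ and to $s_-$ otherwise. In $s_\circ$, the three actions pay $0$, $1$ and $1/3$. Every action pays $1$ in $s_+$ and $0$ in $s_-$. The three choices of first action thus return $1$, $1$ and $1/3+\theta$.

Under the prior, a policy that starts with action 3 with probability $\beta$ has mean return $1-\beta/6$. Its bonus is $I(\widetilde h_1;i_2)\le\log2$, whether or not we condition on $\theta$. Mixing actions 1 and 2 equally attains return $1$ and bonus $\log2$. Every maximizer therefore has $\beta=0$, and the posterior never changes. The optimal return has mean $7/6$, so the regret is $L/6$.

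**Part 2.** The states are $s_\circ,0,1,\dots,n$ and the actions are $0,1,\dots,n$. Observations and privileged information are constant. Let $(u,v)$ be uniform on $\{1,\dots,n\}^2$. Action $u$ leads to state $v$, and every other action leads to state $0$. The only nonzero rewards are $r(s_\circ,0)=1/2$ and $r(j,j)=1$ for $j\ge1$. The optimal policy plays $u$ and then $v$, and returns $1$.

Under the prior, the pair $(a_1,a_2)$ is independent of $(u,v)$. If $a_1\ne0$ with probability $\beta$, the objective is therefore at most

$$\frac{1-\beta}2+\beta\big(n^{-2}+\alpha H_{\mathrm b}(n^{-2})\big),$$

with equality at $\beta=0$, where $H_{\mathrm b}$ is binary entropy. Take $L=\lceil n^{9/2}\rceil$. Then $\alpha=\widetilde{\mathcal O}(n^{7/4})$, so $\alpha H_{\mathrm b}(n^{-2})\to0$. For large $n$, every maximizer has $\beta=0$ and the posterior never changes. The regret is $L/2\ge n^{9/2}/2$, whereas the bound of Theorem 5.2 is $\widetilde{\mathcal O}(n^{17/4})$. ∎
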